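\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diag}{\operatorname{diag}}

\title{Stability and sharp a priori bounds for Adam\\ for all values of the decay parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive moment estimation (Adam) optimizer has a momentum decay parameter $\alpha$, a second moment decay parameter $\beta$, and a regularizing parameter $\eps$. Dereich, Graeber, Jentzen, and Riekert proved that, if $\beta>\alpha^2$, Adam stays bounded on diagonal quadratic problems for arbitrary bounded learning rates. The later extension to strongly convex problems keeps the condition $\beta>\alpha^2$. We remove it. On diagonal problems Adam is bounded for all $\alpha,\beta\in[0,1)$, and on a class of coupled non-convex problems with bounded noise it is bounded whenever $\beta>0$. Adam is stable on all positive definite quadratics in dimension $d$ if and only if $\beta>0$, $\alpha=0$, or $d\le2$. In the remaining case it can diverge exponentially, with exact gradients, a constant learning rate, and a Hessian arbitrarily close to the identity. We also find the exact order in $\eps$ of the best a priori bound. For $\beta=\alpha^2>0$ it is $\sqrt{\ln(1/\eps)}$. For $0<\beta<\alpha^2$ and $\kappa=1-\ln(\alpha^2)/\ln\beta$, the worst case over quadratics is $\eps^{-\kappa}$ in dimension one, $\eps^{-\kappa-\kappa^2}$ in dimension two, and $\eps^{-\kappa/(1-\kappa)}$ in every higher dimension. If $\beta>0$ and the learning rate grows at most by a fixed factor per step, the bound for strongly convex problems is uniform in $\eps$.
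\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The Adam optimizer of Kingma and Ba \cite{KB} divides a moving average of past gradients, with decay parameter $\alpha$, by the square root of a moving average of their squares, with decay parameter $\beta$. Dereich, Graeber, Jentzen, and Riekert \cite{DGJR} showed that this normalization has a strong stabilizing effect. For $\beta>\alpha^2$ and quadratic problems with diagonal Hessian, they proved that Adam has the maximal stability region \cite[Theorem~1.2]{DGJR} and that it satisfies
\begin{equation}\label{eq:linear}
\sup_{n\in\N_0}\norm{\Theta_n}\le c\norm{\Theta_0}+c
\end{equation}
for bounded data and arbitrary bounded learning rates \cite[Theorem~1.3]{DGJR}.

The condition $\beta>\alpha^2$ is essential to that argument. Through the Cauchy--Schwarz inequality it bounds the normalized update for every sequence of gradients. For $\alpha>0$ and $\beta\le\alpha^2$ no such bound exists. In this work we bound the updates by using the fact that the gradients are generated by the iterates. This allows us to treat all $(\alpha,\beta)\in[0,1)^2$, to decide exactly when Adam is stable, and to identify what does change at $\beta=\alpha^2$.

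\subsection{Introduction of Adam trajectories and of the excursion radius}

Throughout, let $d\in\N=\{1,2,\dots\}$, $\alpha,\beta\in[0,1)$, $\Gamma,L\in(0,\infty)$, $\sigma\in[0,\infty)$, and let $f\in C^1(\R^d,\R)$ have an $L$-Lipschitz gradient with respect to the Euclidean norm $\norm\cdot$. We write $x^\pm=\max\{\pm x,0\}$ and $0^0=1$.

\begin{definition}[Trajectories and excursion radius]\label{def:traj}
Let $\eps\in(0,\infty)$. An $\eps$-trajectory consists of sequences $\Theta\colon\N_0\to\R^d$, $g\colon\N\to\R^d$, and $\gamma\colon\N\to[0,\Gamma]$ such that for all $n\in\N$, $i\in\{1,\dots,d\}$
\begin{equation}\label{eq:adam}
|g_{n,i}-\partial_if(\Theta_{n-1})|\le\sigma
\qquad\text{and}\qquad
\Theta_n=\Theta_{n-1}-\gamma_nu_n,
\end{equation}
where
\[
m_{n,i}=\frac{1-\alpha}{1-\alpha^n}\sum_{k=1}^n\alpha^{n-k}g_{k,i},\qquad
s_{n,i}=\Bigl[\frac{1-\beta}{1-\beta^n}\sum_{k=1}^n\beta^{n-k}g_{k,i}^2\Bigr]^{1/2},\qquad
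u_{n,i}=\frac{m_{n,i}}{\eps+s_{n,i}}.
\]
It is called exact if $g_n=\nabla f(\Theta_{n-1})$ for all $n$. The excursion radius $\cR_f(\eps)$ is the smallest $R\in[0,\infty]$ such that $f(\Theta_n)\le f(\Theta_0)+R^2$ for all $\eps$-trajectories and all $n$.
\end{definition}

This is standard Adam with bias correction, as in \cite{DGJR}. The gradient errors are arbitrary subject to their bound, so the upper bounds below hold on every sample path of a stochastic problem with bounded noise. If $f$ is $\mu$-strongly convex with minimizer $\vartheta$, then $\frac\mu2\norm{\theta-\vartheta}^2\le f(\theta)-f(\vartheta)\le\frac L2\norm{\theta-\vartheta}^2$, and hence
\begin{equation}\label{eq:radius}
\norm{\Theta_n-\vartheta}\le\sqrt{L/\mu}\,\norm{\Theta_0-\vartheta}+\sqrt{2/\mu}\,\cR_f(\eps).
\end{equation}

We call $f$ \emph{separable} if $f(\theta)=\sum_if_i(\theta_i)$. For a symmetric matrix $H$ we put $f_H(\theta)=\frac12\langle\theta,H\theta\rangle$. Positive (semi)definite matrices are understood to be symmetric.

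\subsection{A priori bounds for all decay parameters}

\begin{theorem}[A priori bounds]\label{thm:bounds}
Assume that at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\beta>0$ or $\alpha=0$;
\item $f$ is separable;
\item $d=2$ and $f=f_H$ with $H$ positive definite.
\end{enumerate}
Assume also that $\norm{\nabla f(\theta)}\to\infty$ as $\norm\theta\to\infty$. Then the following statements hold.
\begin{enumerate}
\item For every $\eps>0$ there is $c\in\R$ such that all $\eps$-trajectories satisfy for all $n\in\N_0$
\[
f(\Theta_n)\le\max\Bigl\{f(\Theta_0)-\sum_{k=1}^n\gamma_k,\ c\Bigr\}.
\]
\item If $\liminf_{\norm\theta\to\infty}\norm\theta^{-2}f(\theta)>0$, then for every $\eps>0$ there is $c\in\R$ such that all $\eps$-trajectories satisfy \eqref{eq:linear}.
\item If $\beta>0$, $f$ is strongly convex, and $Q\in[1,\infty)$, then there is $c\in\R$, independent of $\eps$, such that all $\eps$-trajectories with $\gamma_{n+1}\le Q\gamma_n$ for every $n$ satisfy $f(\Theta_n)\le f(\Theta_k)+c$ for all $k\le n$.
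\end{enumerate}
\end{theorem}

No relation between $\alpha$ and $\beta$ is imposed, and items (i) and (ii) need no convexity. Case (b) shows that \cite[Theorem~1.3]{DGJR} is true for all $\alpha,\beta\in[0,1)$ (see Corollary~\ref{cor:source}). Item (iii) covers constant and non-increasing learning rates, and linear warm-up from a positive value. For strongly convex $f$, case (a) extends to gradient errors that grow sublinearly in $\theta$ (see Corollary~\ref{cor:growing}).

\subsection{Characterization of the stability of Adam}

Adapting the terminology of \cite{DGJR}, we call Adam \emph{uniformly stable for $H$} if all exact trajectories for $f_H$ with a constant learning rate, of any size, are bounded. For $t>0$ let
\[
H_t=\begin{pmatrix}1&-t&-t\\-t&1&-t\\-t&-t&1\end{pmatrix}.
\]
The eigenvalues of $H_t$ are $1-2t$, $1+t$, and $1+t$.

\begin{theorem}[Stability]\label{thm:stability}
Let $\alpha,\beta\in[0,1)$ and $\eps>0$.
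\begin{enumerate}
\item Adam is uniformly stable for every diagonal positive semidefinite matrix. That is, its stability region in the sense of \cite[Definition~1.1]{DGJR} is $[0,\infty)^{d+1}$.
\item Adam is uniformly stable for every positive definite $H\in\R^{d\times d}$ if and only if
\[
\beta>0\qquad\text{or}\qquad\alpha=0\qquad\text{or}\qquad d\le2.
\]
\item If $\beta=0<\alpha$, $0<t\le\frac{1-\alpha}8$, and $\gamma\ge\frac{28\eps}{\alpha(1-\alpha)t^2}$, then there is an exact trajectory for $f_{H_t}$ with constant learning rate $\gamma$ and $\liminf_{n\to\infty}2^{-n}\norm{\Theta_n}>0$.
\end{enumerate}
\end{theorem}

By items (i) and (iii), the eigenvalues of the Hessian do not in general determine whether Adam is stable. The initial value in item (iii) comes from a nested interval argument, and we make no claim about typical initial values.

\subsection{Sharp dependence on the regularizing parameter}

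For $\beta<\alpha^2$ define
\[
\kappa=1-\frac{\ln(\alpha^2)}{\ln\beta}\in(0,1)\quad\text{if }\beta>0,
\qquad\qquad\kappa=1\quad\text{if }\beta=0.
\]
We write $A(\eps)\asymp B(\eps)$ if $A(\eps)/B(\eps)$ lies between two positive constants for all small $\eps>0$.

\begin{theorem}[Sharp a priori bounds]\label{thm:sharp}
Let $\sigma>0$ and $f=f_H$ with $H\in\R^{d\times d}$ positive definite.
\begin{enumerate}
\item If $\beta>\alpha^2$ or $\alpha=0$, then $\cR_f(\eps)\asymp1$.
\item If $\beta=\alpha^2>0$, then $\cR_f(\eps)\asymp\sqrt{\ln(1/\eps)}$.
\item If $\beta<\alpha^2$ and $H$ is diagonal, then $\cR_f(\eps)\asymp\eps^{-\kappa}$.
\item If $\beta<\alpha^2$, $d=2$, and $H$ is not diagonal, then $\cR_f(\eps)\asymp\eps^{-\kappa-\kappa^2}$.
\item If $0<\beta<\alpha^2$, then $\cR_f(\eps)=O(\eps^{-\kappa/(1-\kappa)})$ as $\eps\to0$.
\item Let $\beta<\alpha^2$, $d\ge3$, $0<t\le\frac{1-\alpha}8$, and $H=H_t\oplus\mathrm{Id}_{d-3}$. If $\beta>0$, then $\cR_f(\eps)\asymp\eps^{-\kappa/(1-\kappa)}$. If $\beta=0$, then $\cR_f(\eps)=\infty$ for all small $\eps$.
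\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} gives the worst-case order over quadratics for every $(\alpha,\beta,d)$. For $d\le2$ it gives the order for each individual Hessian. The lower bounds for $0<\beta\le\alpha^2$ use learning rates which pause and then resume. Such schedules are admitted in \cite[Theorem~1.3]{DGJR}, and Theorem~\ref{thm:bounds}(iii) shows that some irregularity is necessary.

The exponents have a simple explanation. If a gradient coordinate drops abruptly from size $G$ to zero, its momentum outlasts its normalization, and an update of size $(G/\eps)^\kappa$ becomes possible. This update may cause an abrupt drop in another coordinate. A chain of $k$ such events, started from $G\approx1$, reaches the size $\eps^{-\kappa-\dots-\kappa^k}$. The proofs show that the relevant chains have length one for diagonal problems and length two in the plane, while three coordinates can form a cycle.

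\subsection{Literature review}

Besides \cite{DGJR}, the closest work is that of Dereich, Do, and Jentzen \cite{DDJ}. They establish pathwise a priori bounds for Adam on strongly convex stochastic problems and deduce an unconditional error analysis. Their main theorem assumes that $\beta-\alpha^2$ is bounded below by a positive number, and it admits gradient errors of order $(1+\norm\theta)^r$ with $r<1/2$. Corollary~\ref{cor:growing} gives boundedness for the problems in that theorem for all $\alpha\in[0,1)$ and $\beta\in(0,1)$. Unlike \cite{DDJ}, we do not track how constants depend on $\alpha$ and $\beta$, and we prove no convergence rates. For RMSprop, which corresponds to $\alpha=0$, Loh, Mireles James, Tao, and Xu \cite{LMTX} construct trapping regions for all positive definite quadratics. They build on a boundedness result of Dimitrieski et al., which is discussed in \cite[Section~2.3]{LMTX}.

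Reddi, Kale, and Kumar \cite{RKK} gave convex online and stochastic problems on which Adam fails to converge. Zhang et al.\ \cite{Z22,Z26} prove divergence to infinity for small $\beta$ on finite sum problems whose gradient errors are unbounded. In Theorem~\ref{thm:stability}(iii) the gradients are exact. Limit cycles of Adam on quadratics are studied by Bock and Wei\ss{} \cite{BW}. Fong and Yang \cite{FY} analyze Adam at the edge of stability on quadratics with $\beta>\alpha^2$, and they exhibit orbits of period four for $\eps=0$ in part of the range $\beta\le\alpha^2$. We know of no earlier a priori bound for arbitrary learning rates when $\alpha>0$ and $\beta\le\alpha^2$.

Two of our tools have clear antecedents. Lemma~\ref{lem:window} truncates the usual Cauchy--Schwarz estimate for the Adam update (see \cite[Lemma~2.3]{DGJR}). Lemma~\ref{lem:sign} is in the spirit of the boundedness theorems for the relaxation method \cite{BL,AH}, and its Lyapunov function was suggested by the convex sets that Dupuis and Ishii \cite{DI} use for the Skorokhod problem. Our proofs do not rely on results from these works.

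\subsection{Structure of this article}

Section~\ref{sec:incr} bounds the increments of Adam. Section~\ref{sec:process} turns these estimates into bounds for the iterates. Section~\ref{sec:lower} contains the lower bounds and the divergent trajectory. The three theorems above are deduced in Section~\ref{sec:final}.

\section{A priori bounds for the increments of Adam}\label{sec:incr}

In this section we estimate
\[
\cU(\eps)=\sup\{\norm{u_n}\colon n\in\N,\ (\Theta,g,\gamma)\text{ is an $\eps$-trajectory}\}.
\]
We first bound the update in terms of the amount by which the momentum exceeds the current gradient. We then bound this excess under various assumptions on $f$ and $\gamma$.

From now on we write
\[
h_n=\nabla f(\Theta_{n-1}),\qquad\Delta_n=\Theta_n-\Theta_{n-1},\qquad c_0=(1-\beta)^{-1/2}.
\]
The letter $C$ denotes a positive constant which may change from line to line. Unless stated otherwise it depends only on $d,\alpha,\beta,\Gamma,L,\sigma,f$. It never depends on $\eps$, on the trajectory, or on time. For $r\ge0$ let
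\[
\psi(r)=\begin{cases}
1&\colon\beta>\alpha^2\text{ or }\alpha=0\\
\sqrt{\ln(e+r)}&\colon\beta=\alpha^2>0\\
(1+r)^\kappa&\colon\beta<\alpha^2.
\end{cases}
\]

\subsection{Estimates for a single coordinate}

In this subsection we fix a coordinate of a trajectory and omit its index. Definition~\ref{def:traj} gives $m_1=g_1$, $s_1=|g_1|$, and
\begin{equation}\label{eq:rec}
m_{n+1}=a_nm_n+(1-a_n)g_{n+1},\qquad s_{n+1}^2=b_ns_n^2+(1-b_n)g_{n+1}^2,
\end{equation}
where $a_n=\alpha\frac{1-\alpha^n}{1-\alpha^{n+1}}\in[\frac\alpha2,\alpha]$ and $b_n=\beta\frac{1-\beta^n}{1-\beta^{n+1}}\in[\frac\beta2,\beta]$. It also gives
\begin{equation}\label{eq:s}
s_n^2\le\sum_{j=0}^{n-1}\beta^jg_{n-j}^2\le c_0^2s_n^2,\qquad\text{and in particular}\qquad|g_n|\le c_0s_n.
\end{equation}
Define the excesses
\[
p_n=(m_n-g_n^+)^+,\qquad q_n=(-m_n-g_n^-)^+,\qquad z_n=\max\{p_n,q_n\}.
\]
They vanish for $n=1$, and we set them to zero for $n\le0$. Changing the sign of all gradients exchanges $p$ and $q$.

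\begin{lemma}\label{lem:excess}
For all $n\in\N$ we have
\begin{gather}
-c_0-\frac{q_n}{\eps+s_n}\le u_n\le c_0+\frac{p_n}{\eps+s_n},\label{eq:u}\\
\min\{|g_n|,|u_n|\}\le c_0(1+\sqrt{z_n}),\label{eq:min}\\
p_{n+1}\le\alpha p_n+\min\{g_n^+,(g_n-g_{n+1})^+\},\qquad
q_{n+1}\le\alpha q_n+\min\{g_n^-,(g_{n+1}-g_n)^+\}.\label{eq:pq}
\end{gather}
Moreover, $m_n\ge0$ implies $q_{n+1}=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
The inequalities $-|g_n|-q_n\le m_n\le|g_n|+p_n$ and \eqref{eq:s} give \eqref{eq:u}. If $|g_n|\le\sqrt{z_n}$, then \eqref{eq:min} is clear. Otherwise $|u_n|\le c_0+c_0z_n/|g_n|\le c_0(1+\sqrt{z_n})$. Next, \eqref{eq:rec} yields
\[
m_{n+1}-g_{n+1}^+\le a_n(m_n-g_{n+1}^+)\le a_n(p_n+g_n^+-g_{n+1}^+).
\]
This proves the first part of \eqref{eq:pq}, and it shows that $m_n\le0$ implies $p_{n+1}=0$. A change of sign gives the statements on $q$.
\end{proof}

For $\beta>0$ and $K\in\N_0$ let $\rho=\alpha\beta^{-1/2}$ and $\Sigma_K=(\sum_{j=0}^K\rho^{2j})^{1/2}$.

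\begin{lemma}\label{lem:window}
The following hold for all $n\in\N$, with $C$ depending only on $\alpha$ and $\beta$.
\begin{enumerate}
\item If $\beta>0$ and $K\in\N_0$, then $u_n\le\alpha^Kp_{n-K}/\eps+c_0\Sigma_K$.
\item If $\beta>0$ and $0\le K<n$, then $u_n\le c_0\rho^Ku_{n-K}^++c_0\Sigma_K$.
\item If $0<\beta\le\alpha^2$ and $r\ge0$, then there is $K\in\N_0$ with $\alpha^Kr\le\rho^K\le\Sigma_K\le C\psi(r)$.
\item In all cases $|u_n|\le C\psi(\eps^{-1}\max_{k\le n}z_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $\beta>0$ and $K<n$. Iterating \eqref{eq:rec}, and using \eqref{eq:s} with the Cauchy--Schwarz inequality, we obtain
\[
m_n\le\alpha^Km_{n-K}^++\sum_{j=0}^{K-1}\alpha^j|g_{n-j}|
\qquad\text{and}\qquad
\sum_{j=0}^K\alpha^j|g_{n-j}|\le c_0\Sigma_Ks_n.
\]
Since $m_{n-K}^+\le p_{n-K}+|g_{n-K}|$, item (i) follows for $K<n$. For $K\ge n$ it follows from the case $K=n-1$, because $p_1=0$. By \eqref{eq:s} we have $\eps+s_{n-K}\le c_0\beta^{-K/2}(\eps+s_n)$, which gives item (ii).

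For item (iii) take the least $K\in\N_0$ with $\beta^{K/2}(1+r)\le1$. Then $\alpha^Kr\le\rho^K\le\Sigma_K$ and $\beta^{-K/2}\le\beta^{-1/2}(1+r)$. If $\beta=\alpha^2$, then $\Sigma_K=\sqrt{K+1}\le C\psi(r)$. If $\beta<\alpha^2$, then $\rho=\beta^{-\kappa/2}>1$, so $\Sigma_K\le C\rho^K\le C(1+r)^\kappa$.

In item (iv) it suffices by symmetry to bound $u_n$ from above. If $\alpha=0$, then $m_n=g_n$ and $u_n\le c_0$. If $\beta=0<\alpha$, use \eqref{eq:u}. If $\beta>\alpha^2$, use item (i) with $K=n$ and the fact that $\rho<1$. In the remaining case combine items (i) and (iii).
\end{proof}

\subsection{Objective functions with Lipschitz continuous gradient}

\begin{lemma}\label{lem:lag}
Let $n\in\N$, $S\ge0$, and assume $\norm{\Delta_k}\le S$ for all $k<n$. Then for all $i$
\[
|m_{n,i}-h_{n,i}|+\bigl|s_{n,i}-|h_{n,i}|\bigr|+z_{n,i}\le C(\sigma+S),
\]
where $C$ depends only on $\alpha$, $\beta$, and $L$.
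\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
For $0\le j<n$ we have $|g_{n-j,i}-h_{n,i}|\le\sigma+LSj$. The weights in $m_{n,i}$ and in $s_{n,i}^2$ each sum to one, and the weights of time $n-j$ are at most $\alpha^j$ and $\beta^j$, respectively. The triangle inequality in the corresponding weighted norms gives
\[
|m_{n,i}-h_{n,i}|\le\sigma+LS\sum_{j\ge0}j\alpha^j,\qquad
\bigl|s_{n,i}-|h_{n,i}|\bigr|\le\sigma+LS\Bigl(\sum_{j\ge0}j^2\beta^j\Bigr)^{1/2}.
\]
Finally, $z_{n,i}\le|m_{n,i}-g_{n,i}|\le|m_{n,i}-h_{n,i}|+\sigma$.
\end{proof}

\begin{prop}\label{prop:general}
For all $\eps>0$ we have
\[
\cU(\eps)\le\begin{cases}C\psi(1/\eps)&\colon\beta\ge\alpha^2\\
C(1+1/\eps)^{\kappa/(1-\kappa)}&\colon0<\beta<\alpha^2.\end{cases}
\]
In particular, $\cU(\eps)<\infty$ if $\beta>0$ or $\alpha=0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Fix a trajectory and $n\in\N$, and let $U=1+\max_{k\le n}\norm{u_k}<\infty$. Lemma~\ref{lem:lag} with $S=\Gamma U$ and Lemma~\ref{lem:window}(iv) give
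\begin{equation}\label{eq:bootstrap}
U\le C\psi\bigl(C(\sigma+U)/\eps\bigr),
\end{equation}
with constants independent of $\sigma$. If $\psi=1$, we are done. If $\beta=\alpha^2>0$, then \eqref{eq:bootstrap} implies $U^2\le C\ln(e+1/\eps)+CU$. If $0<\beta<\alpha^2$, it implies $U\le CU^\kappa(1+1/\eps)^\kappa$ with $\kappa<1$. Solving for $U$ proves the claim.
\end{proof}

\subsection{Separable objective functions}

\begin{prop}\label{prop:separable}
If $f$ is separable, then $\cU(\eps)\le C\psi(1/\eps)$ for all $\eps>0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:separable}]
Fix a coordinate and omit its index. Separability gives $|g_{n+1}-g_n|\le2\sigma+L\Gamma|u_n|$. By \eqref{eq:pq} and \eqref{eq:min},
\[
z_{n+1}\le\alpha z_n+\min\{|g_n|,2\sigma+L\Gamma|u_n|\}\le\alpha z_n+C(1+\sqrt{z_n})\le\tfrac{1+\alpha}2z_n+C.
\]
Since $z_1=0$, we get $\sup_nz_n\le C$. Now apply Lemma~\ref{lem:window}(iv).
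\end{proof}

\subsection{Quadratic objective functions in dimension two}

In this subsection $d=2$ and $f=f_H$ with $H$ positive definite. Then
\begin{equation}\label{eq:planar}
h_{n+1}=h_n-\gamma_nHu_n\qquad\text{and}\qquad|g_{n+1,i}-g_{n,i}+\gamma_n(Hu_n)_i|\le2\sigma.
\end{equation}
The reflection $(\Theta,g)\mapsto(-\Theta,-g)$ maps trajectories to trajectories and exchanges $p$ and $q$. The next lemma says that only one coordinate at a time can have a large excess, and it describes how such an excess arises.

\begin{lemma}\label{lem:planar}
Assume $H_{12}>0$. There are $\delta\in(0,1]$ and $W\ge1+2\sigma/(1-\alpha)$ such that the following hold for all $\eps>0$, all $\eps$-trajectories, all $n\in\N$, and $\{i,j\}=\{1,2\}$.
\begin{enumerate}
\item If $p_{n,i}>W$, then $z_{n,j}\le W$ and $g_{n,j}\le-\delta p_{n,i}$.
\item If $p_{n+1,i}>\max\{W,p_{n,i}\}$, then $g_{n,i}>0$ and $u_{n,j}\ge\delta p_{n+1,i}$.
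\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:planar}]
Put $\nu=\frac{1-\alpha}{2H_{12}}$ and $\delta=\min\{1,\frac\nu\Gamma,\frac{\nu H_{11}}2,\frac{\nu H_{22}}2\}$. The constants $C$ in this proof do not depend on $W$, and $W$ is chosen large in terms of them. Item (i) is vacuous for $n=1$. Assume that it holds at time $n$ for all trajectories. We prove item (ii) at time $n$ and item (i) at time $n+1$ for a given trajectory and its reflection. We omit the index $n$ and mark time $n+1$ by a prime.

\emph{Case 1: $z_1,z_2\le W$.} There is nothing to prove unless one of $p_1',q_1',p_2',q_2'$ exceeds $W$. By symmetry it suffices to consider $p_1'>W$. Then \eqref{eq:pq} gives
\[
\min\{g_1,g_1-g_1'\}\ge(1-\alpha)p_1'\ge(1-\alpha)W.
\]
Thus $g_1>0$, and $|u_1|\le C$ by \eqref{eq:u} and \eqref{eq:s}. By \eqref{eq:planar} we have $\gamma H_{12}u_2\ge(1-\alpha)p_1'-C$, so $\gamma u_2\ge\nu p_1'$ for large $W$. This proves item (ii). It also gives
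\[
\frac{\nu W}\Gamma\le u_2\le c_0+\frac W{\eps+s_2}.
\]
Hence, for large $W$, we have $s_2\le2\Gamma/\nu$ and $|g_2|\le C$. Now \eqref{eq:pq} and \eqref{eq:planar} yield
\[
z_2'\le\alpha W+C\le W\qquad\text{and}\qquad g_2'\le C-\nu H_{22}p_1'\le-\delta p_1',
\]
which is item (i).

\emph{Case 2: $\max\{z_1,z_2\}>W$.} By symmetry let $p_1>W$. Then $m_1>0$, so $u_1>0$, $z_1=p_1$, and $q_1'=0$. The induction hypothesis gives $z_2\le W$ and $g_2\le-\delta p_1\le-\delta W$. Hence $|u_2|\le c_0(1+1/\delta)$ by \eqref{eq:u} and \eqref{eq:s}. Since $H_{12}u_1>0$, \eqref{eq:planar} gives
\[
g_2'-g_2\le C\qquad\text{and}\qquad|g_1'-g_1|\le C(1+|u_1|).
\]
As $g_2^+=0$, \eqref{eq:pq} gives $p_2'\le\alpha W$ and $q_2'\le\alpha W+C\le W$. By \eqref{eq:pq} and \eqref{eq:min}, for large $W$,
\[
p_1'\le\alpha p_1+C(1+\sqrt{p_1})\le\tfrac{1+\alpha}2p_1
\qquad\text{and}\qquad
g_2'\le-\delta p_1+C\le-\delta\tfrac{1+\alpha}2p_1\le-\delta p_1'.
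\]
So $p_1'$ is the only excess at time $n+1$ which can exceed $W$, and item (i) holds for it. The hypothesis of item (ii) cannot occur in this case.
\end{proof}

\begin{prop}\label{prop:planar}
If $\beta<\alpha^2$, $d=2$, and $f=f_H$ with $H$ positive definite, then $\cU(\eps)\le C(1+1/\eps)^{\kappa+\kappa^2}$ for all $\eps>0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:planar}]
If $H_{12}=0$, use Proposition~\ref{prop:separable}. Otherwise we may assume $H_{12}>0$, after changing the sign of the second coordinate if necessary. Take $\delta,W$ from Lemma~\ref{lem:planar} and let $E=(1+1/\eps)^\kappa$. We claim that there is $\Lambda>0$, independent of $\eps$ and of the trajectory, such that for all $n$ and $\{i,j\}=\{1,2\}$
\begin{equation}\label{eq:claim}
u_{n,j}\ge\Lambda E\quad\Longrightarrow\quad g_{n,i}<0.
\end{equation}
By symmetry let $(i,j)=(1,2)$, and assume $u_{n,2}\ge\Lambda E$. If $\beta=0$, then \eqref{eq:u} gives $u_{n,2}\le E(1+p_{n,2})$. Thus $p_{n,2}>W$ if $\Lambda>W+1$, and Lemma~\ref{lem:planar}(i) proves \eqref{eq:claim}.

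Let $\beta>0$. Choose $K$ by Lemma~\ref{lem:window}(iii) with $r=1/\eps$, and put $k=n-K$. Lemma~\ref{lem:window}(i) gives $p_{k,2}\ge\Lambda/C-1$. For large $\Lambda$ this is positive, so $k\ge2$. Lemma~\ref{lem:window}(ii), applied with $n-l$ in place of $K$, gives $u_{l,2}^+\ge\Lambda/C-1$ for $k\le l\le n$. We may therefore choose $\Lambda$ so large that
\[
\delta p_{k,2}>W+2\sigma\qquad\text{and}\qquad H_{12}u_{l,2}\ge2c_0H_{11}\quad(k\le l\le n).
\]
We show by induction that
\begin{equation}\label{eq:stay}
h_{l,1}\le-W-\sigma\qquad\text{and}\qquad q_{l,1}\le W\qquad(k\le l\le n).
\end{equation}
For $l=k$ this follows from Lemma~\ref{lem:planar}(i). Suppose that it holds for some $l<n$. Then $g_{l,1}\le-W$, so $u_{l,1}\ge-2c_0$ by \eqref{eq:u} and \eqref{eq:s}. Hence $(Hu_l)_1\ge0$ and $h_{l+1,1}\le h_{l,1}$. It follows that $g_{l+1,1}-g_{l,1}\le2\sigma$, and \eqref{eq:pq} gives $q_{l+1,1}\le\alpha W+2\sigma\le W$. This proves \eqref{eq:stay}, and its case $l=n$ gives \eqref{eq:claim}.

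By \eqref{eq:claim} and Lemma~\ref{lem:planar}(ii), we have $p_{n+1,i}\le\max\{W,p_{n,i},\Lambda E/\delta\}$ for all $n$ and $i$. The same holds for $q$ by reflection. Thus $z_{n,i}\le CE$, and Lemma~\ref{lem:window}(iv) gives $\norm{u_n}\le C(1+CE/\eps)^\kappa\le C(1+1/\eps)^{\kappa+\kappa^2}$.
\end{proof}

\subsection{Learning rates of bounded growth}

\begin{prop}\label{prop:regular}
Let $\beta>0$, $Q\ge1$, and let $f$ be $\mu$-strongly convex. There is a constant, independent of $\eps$, which bounds $\sup_n\norm{\Delta_n}$ for all $\eps$-trajectories with $\gamma_{n+1}\le Q\gamma_n$ for every $n$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
In this proof $C$ may also depend on $Q$. Let $B=Q\sqrt{2/\beta}$ and $\eta=\mu/(4BL\sqrt d)\le1/(4B)$. By \eqref{eq:rec} we have $s_{k,i}\le\sqrt{2/\beta}\,s_{k+1,i}$ and $|m_{k+1,i}|\le|m_{k,i}|+|g_{k+1,i}|$. Therefore
\begin{equation}\label{eq:growth}
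|\Delta_{1,i}|\le\Gamma\qquad\text{and}\qquad|\Delta_{k+1,i}|\le B|\Delta_{k,i}|+c_0\Gamma.
\end{equation}
It suffices to bound $S=\max_i|\Delta_{n,i}|$ at times $n$ for which $S=\max_{k\le n}\max_i|\Delta_{k,i}|$. Put $\tau_j=\eta^jS$. We may assume that $S\ge1$ and $\tau_d\ge2c_0\Gamma$.

Suppose that $|\Delta_{k,i}|\ge\tau_j$ for some $1\le k\le n$ and $0\le j\le d$. By \eqref{eq:growth},
\begin{equation}\label{eq:back}
k\ge2\qquad\text{and}\qquad|\Delta_{k-1,i}|\ge\frac{\tau_j}{2B}\ge\tau_{j+1}.
\end{equation}
Moreover, \eqref{eq:u} and Lemma~\ref{lem:lag} give $s_{k,i}\le2\Gamma z_{k,i}/\tau_j\le CS/\tau_d\le C$. Hence also $s_{k-1,i}\le C$, and \eqref{eq:s} yields
\begin{equation}\label{eq:flat}
|h_{k,i}-h_{k-1,i}|\le C.
\end{equation}

By \eqref{eq:back} and induction, $n>d$, and the sets $I_j=\{i\colon|\Delta_{n-j,i}|\ge\tau_j\}$ satisfy $\emptyset\ne I_0\subseteq I_1\subseteq\dots\subseteq I_d$. So $I_j=I_{j+1}$ for some $j<d$. Let $k=n-j$ and $v=\Delta_{k-1}$. For $i\in I_j$ we have \eqref{eq:flat}, and for $i\notin I_j$ we have $|v_i|<\tau_{j+1}$. Strong convexity and the Lipschitz bound give
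\[
\mu\norm v^2\le\langle v,h_k-h_{k-1}\rangle\le C\norm v+\sqrt d\,\tau_{j+1}L\norm v.
\]
By \eqref{eq:back} we have $\norm v\ge\tau_j/(2B)$. Hence $\frac{\mu\tau_j}{2B}\le C+\frac{\mu\tau_j}{4B}$, so $\tau_j\le C$ and $S\le C$.
\end{proof}

The assumption $\beta>0$ is needed here and in Theorem~\ref{thm:bounds}(iii). Indeed, let $\beta=0<\alpha$, $d=1$, $f(\theta)=\theta^2/2$, $\gamma_n=\Gamma>\eps$, and $\Theta_0=\Gamma-\eps$. The exact trajectory has $\Theta_1=0$ and $\Theta_2=-\frac{\alpha\Gamma(\Gamma-\eps)}{(1+\alpha)\eps}$.

\section{A priori bounds for the Adam optimization process}\label{sec:process}

This section passes from increments to iterates. For qualitative bounds a descent argument is enough. For Theorem~\ref{thm:sharp} we need an estimate of $\cR_f$ that is linear in $\cU$, and we obtain it from a Lyapunov function built from partial minimizations of $f$.

\subsection{Non-convex objective functions}

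\begin{prop}\label{prop:descent}
Let $\eps>0$ satisfy $\cU(\eps)<\infty$, and assume that $\norm{\nabla f(\theta)}\to\infty$ as $\norm\theta\to\infty$. Then there is $c\in\R$ such that all $\eps$-trajectories satisfy $f(\Theta_n)\le\max\{f(\Theta_{n-1})-\gamma_n,c\}$ for all $n\in\N$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Let $U=\cU(\eps)$, and let $T$ be the bound in Lemma~\ref{lem:lag} for $S=\Gamma U$. If $|h_{n,i}|\ge2T+\eps$, then
\[
h_{n,i}u_{n,i}\ge|h_{n,i}|\,\frac{|h_{n,i}|-T}{\eps+|h_{n,i}|+T}\ge\frac{|h_{n,i}|}4.
\]
Otherwise $h_{n,i}u_{n,i}\ge|h_{n,i}|/4-(2T+\eps)(U+1)$. With $D=d(2T+\eps)(U+1)+L\Gamma U^2/2$ we obtain
\[
f(\Theta_n)\le f(\Theta_{n-1})-\gamma_n\langle h_n,u_n\rangle+\tfrac L2\gamma_n^2U^2
\le f(\Theta_{n-1})-\gamma_n\bigl(\tfrac14\norm{h_n}-D\bigr).
\]
The claim follows if $c$ is an upper bound for $f+\Gamma D$ on the bounded set $\{\norm{\nabla f}\le4D+4\}$.
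\end{proof}

\subsection{Strongly convex objective functions}

\begin{lemma}\label{lem:sign}
Let $f$ be $\mu$-strongly convex and $T>0$. Let $\Theta\colon\N_0\to\R^d$ be any sequence such that for all $n\in\N$ and all $i$
\[
|\partial_if(\Theta_n)|>T\quad\Longrightarrow\quad\partial_if(\Theta_n)\,(\Theta_{n,i}-\Theta_{n-1,i})\le0.
\]
Then $f(\Theta_n)\le f(\Theta_k)+CT^2$ for all $k\le n$, where $C$ depends only on $d$, $\mu$, and $L$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Define $r_0=0$ and $r_{j+1}=r_j+\frac1{2\mu}\bigl(2T+L\sqrt{2r_j/\mu}\bigr)^2$, so that $r_d=CT^2$. For $I\subseteq\{1,\dots,d\}$ let
\[
F_I(\theta)=\min\{f(y)\colon y_i=\theta_i\text{ for all }i\notin I\},
\qquad\text{and let}\qquad V(\theta)=\max_I\bigl(F_I(\theta)+r_{|I|}\bigr).
\]
Then $f\le V\le f+r_d$. It therefore suffices to prove $V(\Theta_n)\le V(\Theta_{n-1})$.

Let $\theta=\Theta_n$, let $I$ attain the maximum in $V(\theta)$, put $j=|I|$, and let $y$ attain the minimum in $F_I(\theta)$. Then $\partial_if(y)=0$ for $i\in I$, so $\langle\nabla f(y),\theta-y\rangle=0$. Comparing $I$ with the empty set gives
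\[
\tfrac\mu2\norm{\theta-y}^2\le f(\theta)-f(y)\le r_j,\qquad\text{hence}\qquad\norm{\nabla f(\theta)-\nabla f(y)}\le L\sqrt{2r_j/\mu}.
\]
Let $i\notin I$. If $y'-y$ is supported in $I\cup\{i\}$, then strong convexity gives
\[
f(y')\ge f(y)+\partial_if(y)(y_i'-y_i)+\tfrac\mu2(y_i'-y_i)^2\ge f(y)-\tfrac1{2\mu}|\partial_if(y)|^2.
\]
Comparing $I$ with $I\cup\{i\}$ thus gives $\frac1{2\mu}|\partial_if(y)|^2\ge r_{j+1}-r_j$, that is, $|\partial_if(y)|\ge2T+L\sqrt{2r_j/\mu}$. So $\partial_if(\theta)$ has the sign of $\partial_if(y)$ and modulus at least $2T$. By assumption, $\partial_if(y)(\Theta_{n-1,i}-\Theta_{n,i})\ge0$.

Now let $\tilde y$ attain the minimum in $F_I(\Theta_{n-1})$. By convexity,
\[
F_I(\Theta_{n-1})\ge f(y)+\langle\nabla f(y),\tilde y-y\rangle
=F_I(\Theta_n)+\sum_{i\notin I}\partial_if(y)(\Theta_{n-1,i}-\Theta_{n,i})\ge F_I(\Theta_n).
\]
Adding $r_j$ gives $V(\Theta_{n-1})\ge V(\Theta_n)$.
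\end{proof}

\begin{cor}\label{cor:convex}
Let $f$ be strongly convex and $S\ge0$. Every trajectory with $\sup_n\norm{\Delta_n}\le S$ satisfies
\[
f(\Theta_n)\le f(\Theta_k)+C(1+\sigma+S)^2\qquad(k\le n),
\]
where $C$ does not depend on $\sigma$. In particular, $\cR_f(\eps)\le C(1+\sigma+\cU(\eps))$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
By Lemma~\ref{lem:lag}, $|m_{n,i}-\partial_if(\Theta_n)|\le|m_{n,i}-h_{n,i}|+LS\le T$ with $T=C(1+\sigma+S)$. Since $\Delta_{n,i}$ is a non-positive multiple of $m_{n,i}$, Lemma~\ref{lem:sign} applies.
\end{proof}

\begin{cor}\label{cor:growing}
Let $\beta>0$ or $\alpha=0$, let $f$ be strongly convex, and let $\eps>0$, $r\in[0,1)$. Replace the error bound $\sigma$ in \eqref{eq:adam} by $\sigma(1+\norm{\Theta_{n-1}})^r$. Then there is $c\in\R$ such that all resulting sequences satisfy \eqref{eq:linear}.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:growing}]
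Fix $N\in\N$ and let $M=1+\max_{n\le N}\norm{\Theta_n}$. Continue the first $N$ steps with exact gradients and zero learning rates. This gives a trajectory with noise level $\tilde\sigma=\sigma M^r$. Below, $c$ denotes constants independent of $N$ and of the sequence. Since $\psi(x)/x\to0$ as $x\to\infty$, \eqref{eq:bootstrap} gives $U\le c+\frac12(\tilde\sigma+U)$. Hence $\sup_n\norm{\Delta_n}\le c(1+\tilde\sigma)$. By Corollary~\ref{cor:convex} and the quadratic bounds on $f$, we get $M\le c(1+\norm{\Theta_0}+M^r)$. As $r<1$, this implies $M\le c(1+\norm{\Theta_0})$.
\end{proof}

\section{Lower bounds and divergence for Adam}\label{sec:lower}

We now construct trajectories which attain the preceding bounds. Most constructions specify finitely many steps, after which the trajectory is continued with exact gradients and zero learning rates.

\subsection{Lower bounds using one or two coordinates}

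\begin{lemma}\label{lem:wait}
Let $\beta<\alpha^2$, $G\ge\eps$, $\zeta>0$, and let $J$ be the least positive integer with $\beta^{J/2}G\le\eps$. If $|m_{n,i}|\ge\zeta G$, $s_{n,i}\le G$, and $g_{n+1,i}=\dots=g_{n+J,i}=0$, then $u_{n+J,i}$ has the sign of $m_{n,i}$ and
\[
|u_{n+J,i}|\ge\tfrac12\alpha(1-\alpha)\zeta\,(G/\eps)^\kappa.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
By \eqref{eq:rec} we have $m_{n+J,i}=\alpha^J\frac{1-\alpha^n}{1-\alpha^{n+J}}m_{n,i}$ and $s_{n+J,i}\le\beta^{J/2}G\le\eps$. Thus $|u_{n+J,i}|\ge(1-\alpha)\alpha^J\zeta G/(2\eps)$. It remains to see that $\alpha^{J-1}\ge(\eps/G)^{1-\kappa}$. This is clear for $J=1$. For $J\ge2$ we have $\beta>0$ and $\alpha=\beta^{(1-\kappa)/2}$, and it follows from the minimality of $J$.
\end{proof}

\begin{prop}\label{prop:lower1}
If $\sigma>0$ and $f$ is $\mu$-strongly convex, then $\cR_f(\eps)\ge C^{-1}\psi(1/\eps)$ for $0<\eps\le\min\{1,\sigma\}$.
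\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower1}]
Start at the minimizer of $f$. Take $\gamma_1=\dots=\gamma_{n-1}=0$, $\gamma_n=\Gamma$, and $g_k=(\xi_k,0,\dots,0)$ with $|\xi_k|\le\sigma$ for $k\le n$. Then $\cR_f(\eps)\ge\sqrt{\mu/2}\,\Gamma|u_{n,1}|$.

If $\psi=1$, take $n=1$ and $\xi_1=\sigma$, so that $u_{1,1}\ge1/2$. If $\beta<\alpha^2$, take $\xi_1=\sigma$ and $\xi_k=0$ for $k\ge2$, and use Lemma~\ref{lem:wait} with $G=\sigma$, $\zeta=1$. If $\beta=\alpha^2>0$, take $\xi_k=\sigma\alpha^{k-1}$ and the largest $n$ with $\alpha^{n-1}\ge\eps$. Then $m_{n,1}\ge(1-\alpha)n\sigma\alpha^{n-1}$ and $s_{n,1}\le\sqrt n\,\sigma\alpha^{n-1}$, so
\[
u_{n,1}\ge\frac{(1-\alpha)n\sigma}{1+\sqrt n\,\sigma}\ge C^{-1}\sqrt n\ge C^{-1}\psi(1/\eps).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:lower2}
Let $\sigma>0$, $\beta<\alpha^2$, $d=2$, and $f=f_H$ with $H$ positive definite and $H_{12}\ne0$. Then $\cR_f(\eps)\ge C^{-1}\eps^{-\kappa-\kappa^2}$ for all small $\eps$.
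\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower2}]
We may assume $H_{12}>0$. Let $A=\frac12\alpha(1-\alpha)$ and $R=\Gamma H_{12}A(\sigma/\eps)^\kappa$, and let $\eps$ be so small that $\eps\le\min\{\sigma,R\}$. Take $\Theta_0=H^{-1}(0,R)$ and $g_1=(\sigma,R)$, and use exact gradients afterwards. The learning rate is zero except at two times $n<N$.

As long as the iterate rests, $g_k=(0,R)$ for $k\ge2$. Lemma~\ref{lem:wait} gives a time $n$ with $u_{n,1}\ge A(\sigma/\eps)^\kappa$, and we have $m_{n,2}=s_{n,2}=R$. Thus $(Hu_n)_2\ge R/\Gamma$. The choice $\gamma_n=R/(Hu_n)_2\le\Gamma$ gives $g_{n+1,2}=0$. A second application of Lemma~\ref{lem:wait} gives a time $N>n$ with $u_{N,2}\ge A(R/\eps)^\kappa$. Take $\gamma_N=\Gamma$. By \eqref{eq:radius},
\[
\Gamma A(R/\eps)^\kappa\le\norm{\Theta_N}+\norm{\Theta_{N-1}}\le CR+C\cR_f(\eps).
\]
The left-hand side has order $\eps^{-\kappa-\kappa^2}$ and $R$ has order $\eps^{-\kappa}$, which proves the claim.
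\end{proof}

\subsection{One step analysis for three coupled coordinates}

In the rest of this section let $\alpha>0$, $0<t\le\frac{1-\alpha}8$, $d=3$, and $f=f_{H_t}$. All trajectories are exact. Put
\[
\omega=2c_0\Gamma,\qquad\lambda=\frac{\alpha(1-\alpha)t}{14c_0},\qquad P(\theta_1,\theta_2,\theta_3)=-(\theta_2,\theta_3,\theta_1).
\]
The isometry $P$ commutes with $H_t$. Hence, if $\Theta$ is an exact trajectory, so is $P\Theta$, with the same learning rates. Its gradients and momenta are $Pg_n$ and $Pm_n$, and its normalizations are $(s_{n,2},s_{n,3},s_{n,1})$.

\begin{definition}[Aligned and charged states]
A trajectory is aligned at time $n$, with values $(w,x,y)$, if $g_n=(-w,x,-y)$ and
\begin{gather}
0\le w\le\omega,\qquad x\ge12\omega,\qquad12\omega\le y\le2x/t,\label{eq:A1}\\
-2x\le m_{n,1}\le0,\qquad(1-\alpha)x\le m_{n,2}\le2x,\qquad-2y\le m_{n,3}\le0,\label{eq:A2}\\
s_{n,1}\le2x,\qquad s_{n,2}\le2x,\qquad s_{n,3}\le2y.\label{eq:A3}
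\end{gather}
It is charged at time $n$ if, in addition, $m_{n,1}\le-\lambda x$.
\end{definition}

These properties depend only on $\Theta_0,\dots,\Theta_{n-1}$. In an aligned state, \eqref{eq:s} and \eqref{eq:A2} give $|\Delta_{n,2}|,|\Delta_{n,3}|\le\omega$. Writing $D=\Delta_{n,1}=\gamma_n|u_{n,1}|$, we obtain from $g_{n+1}=g_n+H_t\Delta_n$ that
\begin{equation}\label{eq:jump}
|g_{n+1,1}-D|\le2\omega,\qquad|g_{n+1,2}-x+tD|\le2\omega,\qquad|g_{n+1,3}+y+tD|\le2\omega.
\end{equation}

\begin{lemma}\label{lem:step}
Let $\Theta$ be aligned at time $n$ with values $(w,x,y)$, and assume $g_{n+1,2}\in[0,\omega]$. Then $P\Theta$ is charged at time $n+1$ with values $(w',x',y')=(g_{n+1,2},-g_{n+1,3},g_{n+1,1})$, and
\[
x'\ge\max\{x,y\}+7\omega,\qquad y'\ge4x.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By \eqref{eq:jump} we have $|tD-x|\le3\omega$, $|x'-x-y|\le5\omega$, and $|ty'-x|\le4\omega$. Together with \eqref{eq:A1} and $t\le1/8$, this gives
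\[
\max\{x,y\}+7\omega\le x'\le\frac{3x}t\qquad\text{and}\qquad4x\le\frac x{2t}\le y'\le\frac{2x}t\le\frac{2x'}t.
\]
Thus the new values satisfy \eqref{eq:A1}. By \eqref{eq:rec} and \eqref{eq:A2},
\begin{gather*}
\lambda x'\le\tfrac12\alpha(1-\alpha)x\le m_{n+1,2}\le2x',\qquad(1-\alpha)x'\le-m_{n+1,3}\le2x',\\
0\le-2x+\frac{(1-\alpha)x}{2t}\le m_{n+1,1}\le y'.
\end{gather*}
These inequalities give \eqref{eq:A2} for $P\Theta$, together with the additional condition for a charged state. Finally, \eqref{eq:A3} follows from $s_{n+1,i}\le\max\{s_{n,i},|g_{n+1,i}|\}$.
\end{proof}

\begin{lemma}\label{lem:start}
Let $\eps\le\Gamma/2$. For $r\in[\Gamma/2,2\omega]$ let $\Theta_0=H_t^{-1}(-r,13\omega,-13\omega)$ and $\gamma_1=\Gamma$, and put $w(r)=-g_{2,1}$. Then $w$ is continuous, $w(\Gamma/2)\le0$, and $w(2\omega)\ge\omega$. If $w(r)\in[0,\omega]$, then the trajectory is charged at time $2$.
\end{lemma}

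\begin{proof}[Proof of Lemma~\ref{lem:start}]
Since $\Delta_{1,2}=-\Delta_{1,3}$, we have $w(r)=r-\Gamma r/(\eps+r)$. This gives the first three claims. As $|\Delta_{1,i}|\le\Gamma\le\omega/2$, the numbers $x=g_{2,2}$ and $y=-g_{2,3}$ lie in $[12\omega,14\omega]$. If $w(r)\in[0,\omega]$, then \eqref{eq:A1} holds, and \eqref{eq:A2} and \eqref{eq:A3} follow from \eqref{eq:rec}. Finally, $-m_{2,1}\ge a_1r\ge\alpha\Gamma/4\ge14\lambda\omega\ge\lambda x$.
\end{proof}

\subsection{Asymptotic analysis for three coupled coordinates}

\begin{prop}\label{prop:diverge}
Let $\beta=0$ and $\eps\le\alpha(1-\alpha)t^2\Gamma/28$. Then there is an exact $\eps$-trajectory for $f_{H_t}$ with $\gamma_n=\Gamma$ for all $n$ and $\liminf_{n\to\infty}2^{-n}\norm{\Theta_n}>0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:diverge}]
Here $c_0=1$, $\omega=2\Gamma$, and $\eps\le t\lambda\Gamma/2\le\Gamma/2$. Let $\Theta^r$ be the trajectory with constant learning rate $\Gamma$ and the initial value from Lemma~\ref{lem:start}. Each of its iterates depends continuously on $r$. We use the following elementary fact: if a continuous function on a compact interval takes a value $\le0$ and a value $\ge\omega$, then it maps some compact subinterval onto $[0,\omega]$.

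We construct compact intervals $\cI_2\supseteq\cI_3\supseteq\cdots$ with two properties. First, for $r\in\cI_n$ the trajectory $P^{n-2}\Theta^r$ is charged at time $n$, with values $(w_n(r),x_n(r),y_n(r))$. Second, $w_n(\cI_n)=[0,\omega]$. Lemma~\ref{lem:start} provides $\cI_2$.

Given $\cI_n$, consider $P^{n-2}\Theta^r$ for $r\in\cI_n$, and let $\varphi(r)$ be the second coordinate of its gradient at time $n+1$. Since $\beta=0$, the number $D$ in \eqref{eq:jump} equals $\Gamma|m_{n,1}|/(\eps+w_n)$.
\begin{itemize}
\item If $w_n(r)=0$, then $tD\ge t\Gamma\lambda x_n/\eps\ge2x_n$, so $\varphi(r)\le-x_n+2\omega<0$.
\item If $w_n(r)=\omega$, then $D\le2\Gamma x_n/\omega=x_n$, so $\varphi(r)\ge\frac78x_n-2\omega>\omega$.
\end{itemize}
Hence there is a compact interval $\cI_{n+1}\subseteq\cI_n$ with $\varphi(\cI_{n+1})=[0,\omega]$. By Lemma~\ref{lem:step} it has both properties.

Choose $r\in\bigcap_n\cI_n$. Lemma~\ref{lem:step} gives $x_{n+2}\ge y_{n+1}\ge4x_n$ for all $n\ge2$. Since $x_n\le(1+t)\norm{\Theta^r_{n-1}}$, the claim follows.
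\end{proof}

\begin{prop}\label{prop:lower3}
Let $0<\beta<\alpha^2$. Then $\cR_{f_{H_t}}(\eps)\ge C^{-1}\eps^{-\kappa/(1-\kappa)}$ for all small $\eps$. This holds also for $\sigma=0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower3}]
Let $\eps\le\Gamma/2$, $A=\frac18\alpha(1-\alpha)\lambda t\Gamma$, and $X=(A\eps^{-\kappa})^{1/(1-\kappa)}$. By Lemma~\ref{lem:start} there is a trajectory with $\norm{\Theta_0}\le C$ which is charged at time $2$ with $w=0$.

Suppose that $\Theta_0,\dots,\Theta_{n-1}$ have been constructed, that the trajectory is charged at time $n$ with values $(0,x,y)$, and that $x\le X$. Take $J$ from Lemma~\ref{lem:wait} for $G=2x$, put $N=n+J$, and set $\gamma_n=\dots=\gamma_{N-1}=0$. Then $g_n=\dots=g_N$. By \eqref{eq:rec}, $m_{N,i}$ lies between $m_{n,i}$ and $g_{n,i}$, and $s_{N,i}$ lies between $s_{n,i}$ and $|g_{n,i}|$. So the trajectory is aligned at time $N$ with the same values. Lemma~\ref{lem:wait} with $\zeta=\lambda/2$ gives
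\[
t\Gamma|u_{N,1}|\ge2A(x/\eps)^\kappa\ge2x.
\]
The number $g_{N+1,2}$ is an affine function of $\gamma_N$. It equals $x>0$ for $\gamma_N=0$, and by \eqref{eq:jump} it is negative for $\gamma_N=\Gamma$. Choose $\gamma_N$ so that it vanishes. By Lemma~\ref{lem:step}, $P\Theta$ is charged at time $N+1$ with values $(0,x',y')$, where $x'\ge x+7\omega$.

Replace $\Theta$ by $P\Theta$, which does not change $\norm{\Theta_0}$, and repeat. After finitely many rounds $x>X$, so some iterate has norm at least $X/(1+t)$. Now \eqref{eq:radius} gives $X\le C+C\cR_{f_{H_t}}(\eps)$.
\end{proof}

\section{Stability properties and sharp a priori bounds for Adam}\label{sec:final}

It remains to assemble the results of Sections~\ref{sec:incr}--\ref{sec:lower}.

\subsection{A priori bounds}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
We have $\cU(\eps)<\infty$ by Proposition~\ref{prop:general} in case (a) and by Proposition~\ref{prop:separable} in case (b). If (c) holds and (a) fails, then $\beta<\alpha^2$, and Proposition~\ref{prop:planar} gives $\cU(\eps)<\infty$. Item (i) now follows from Proposition~\ref{prop:descent} by induction. Under the assumption of item (ii), we have $C^{-1}\norm\theta^2-C\le f(\theta)\le C\norm\theta^2+C$, so item (i) implies \eqref{eq:linear}. Item (iii) follows from Proposition~\ref{prop:regular} and Corollary~\ref{cor:convex}.
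\end{proof}

\begin{cor}\label{cor:source}
Let $\alpha,\beta\in[0,1)$, $\eps>0$, $\lambda\in[0,\infty)^d$, and $M\ge0$. There is $c\in\R$ such that Adam satisfies \eqref{eq:linear} whenever $\gamma_n\in[0,\Gamma]$ and $g_n=\diag(\lambda)(\Theta_{n-1}-X_n)$ with $X_n\in[-M,M]^d$ for all $n$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Coordinates with $\lambda_i=0$ do not move. To the others apply Theorem~\ref{thm:bounds}(ii) in case (b), with $f(\theta)=\frac12\sum_i\lambda_i\theta_i^2$ and $\sigma=M\max_i\lambda_i$.
\end{proof}

Let $X_n$ be the mean of the $n$-th mini-batch and replace $\lambda_i$ by $2\lambda_i^2$. Then Corollary~\ref{cor:source}, applied to each sample path, gives \cite[Theorem~1.3]{DGJR} without the assumption $\beta>\alpha^2$.

\subsection{Stability and sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Item (i) follows from Corollary~\ref{cor:source} with $X_n$ equal to the minimizer. Item (iii) is Proposition~\ref{prop:diverge} with $\Gamma=\gamma$. The condition in item (ii) is sufficient by Theorem~\ref{thm:bounds}(ii). If it fails, then $\beta=0<\alpha$ and $d\ge3$. Extending the trajectory from item (iii) by zeros then gives an unbounded trajectory for $H_t\oplus\mathrm{Id}_{d-3}$.
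\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Corollary~\ref{cor:convex} we have $\cR_f(\eps)\le C(1+\cU(\eps))$. The upper bounds therefore follow from Proposition~\ref{prop:general} in items (i), (ii), (v), and (vi), from Proposition~\ref{prop:separable} in item (iii), and from Proposition~\ref{prop:planar} in item (iv).

The lower bounds in items (i)--(iii) are given by Proposition~\ref{prop:lower1}, and the one in item (iv) by Proposition~\ref{prop:lower2}. For item (vi), extend the trajectories from Propositions~\ref{prop:lower3} and~\ref{prop:diverge} by zeros.
\end{proof}

\end{document}
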